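\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\death}{\mathsf{d}}
\DeclareMathOperator{\RDAD}{RDAD}
\DeclareMathOperator{\Dgm}{Dgm}
\DeclareMathOperator{\dgm}{dgm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Minimax Rates for Persistence Diagrams of the Robust Density-Aware Distance (RDAD) Filtration Depend on the Homological Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Robust Density-Aware Distance (RDAD) filtration of Siu, Samorodnitsky, Yu and Yao makes small holes visible by weighting distances with the unknown density. The statistical cost of this weighting is studied. Fix the mass parameter, and consider $N$ points drawn from a density in a sufficiently large $s$-H\"older class on a cube in $\R^D$, $D\ge2$. For $0\le k\le D-1$, every estimator of the dimension-$k$ RDAD diagram is shown to have worst-case bottleneck error at least
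\[
N^{-\min\left\{\frac12,\ \frac{s}{2s+D}\cdot\frac{2(D-k)}{D-k+1}\right\}},
\]
up to a logarithmic factor. This rate is attained, again up to a logarithmic factor, if $D\le3$, if $k=D-1$, or if the densities are bounded below on the cube. The upper bound rests on a stability theorem whose exponent depends on $k$ and is sharp. It is also shown that every estimator of the RDAD function fails to be $\sqrt N$-consistent at some compactly supported $C^\infty$ density. Hence the functional central limit theorem stated in the original preprint does not hold, and no change of estimator restores it.
\end{abstract}

\section{Introduction}

A persistence diagram computed from data is an estimate, and a hole can be trusted only if its persistence exceeds the estimation error. For the distance-to-measure (DTM) filtration \cite{CCM11}, this error is of order $N^{-1/2}$ under a mild regularity condition, whatever the ambient dimension \cite{CFLMRW18}. However, DTM gives short persistences to small holes, even when many points surround them.

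Siu, Samorodnitsky, Yu and Yao \cite{SSYY22} address this by multiplying the distance to a point $y\in\R^D$ by $f(y)^{1/D}$, where $f$ is the sampling density. The resulting \emph{Robust Density-Aware Distance (RDAD)} filtration is scale-invariant, and it prolongs the persistences of small holes in dense regions. Their Proposition~10 states that the empirical RDAD function, like the empirical DTM, obeys a functional central limit theorem at rate $N^{-1/2}$ for every continuous, compactly supported density.\footnote{Statements and numbering refer to the arXiv version of \cite{SSYY22}.} If so, not knowing the weights would cost nothing.

In the present work, this cost is determined for a fixed mass parameter and $D\ge2$. It is governed by the exponent
\begin{equation}\label{eq:gamma}
\gamma_k=\frac{2(D-k)}{D-k+1},\qquad 0\le k\le D-1,
\end{equation}
which equals $1$ for voids ($k=D-1$) and increases as $k$ decreases.

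First, there is a lower bound in every homological dimension. Over a sufficiently large class of $s$-H\"older densities on a cube, the dimension-$k$ diagram cannot be estimated faster than $N^{-1/2}+N^{-\gamma_ks/(2s+D)}$, up to a logarithmic factor (Theorem~\ref{thm:lower}). The hard densities are proportional to $|y|^{-D}$ on an open set. This is the profile that dilations preserve, so the obstruction is tied to the weight that makes RDAD scale-invariant.

Second, smoothness does not bring back the central limit theorem. For any sequence of estimators of $\RDAD(0)^2$, there is a single compactly supported $C^\infty$ density at which the error is not $O_P(N^{-1/2})$ (Theorem~\ref{thm:noclt}).

Third, the lower bound is attained up to a logarithmic factor, provided that $D\le3$, or $k=D-1$, or the densities are bounded below (Theorem~\ref{thm:upper}). For $k<D-1$, the diagram is then polynomially easier to estimate than the function that defines it, so the usual sup-norm stability of diagrams cannot give the result. We prove instead that a perturbation of the density of sup-norm $\eps$ moves the dimension-$k$ diagram by $O(\eps^{\gamma_k})$, plus a discrepancy term that a sample controls at rate $N^{-1/2}$ (Theorem~\ref{thm:stability}).

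Section~\ref{sec:background} recalls the filtration and the earlier work on which we draw. The estimator is defined in Section~\ref{sec:estimator}, and the theorems are stated in Section~\ref{sec:rates}. Section~\ref{sec:confidence} treats confidence sets, and Sections~\ref{sec:discussion} and~\ref{sec:conclusion} close the main text. Appendix~\ref{sec:proofs} contains the proofs.

\section{Background}\label{sec:background}

Throughout, $D\ge2$, $m\in(0,1)$ and $k\in\{0,\dots,D-1\}$ are fixed. All densities vanish outside $Q=[-2,2]^D$. By scale invariance, the choice of cube affects only constants. We write $B$ for the closed ball of radius $2\sqrt D+1$ about the origin.

\subsection{Persistent Homology}

Let $\dgm_k(F)$ be the dimension-$k$ persistence diagram of the sublevel filtration of $F:\R^D\to\R$, over a fixed field, and let $W_\infty$ be the bottleneck distance. Every filtration function below is continuous and, outside $B$, nondecreasing along rays from the origin. Its sublevel sets retract radially onto their intersections with $B$. Its diagrams are therefore well defined, and the stability theorem \cite{CEH07,CSGO16} gives
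\begin{equation}\label{eq:supstab}
W_\infty(\dgm_k(F),\dgm_k(\tilde F))\le\|F-\tilde F\|_{L^\infty(B)}.
\end{equation}
We also use a basic fact of Morse theory \cite{Milnor63}. If $F$ is smooth, has compact sublevel sets, and has finitely many critical points, all nondegenerate, then $\dgm_k(F)$ is finite. Each of its finite coordinates is the value of $F$ at a critical point of index $k$ or $k+1$.

\subsection{The RDAD Filtration}

Let $X$ have density $f$ and law $P$, and let $F_x^{-1}$ be the quantile function of $f(X)^{1/D}|X-x|$. Combining weighted filtrations \cite{Bell19} with DTM, \cite{SSYY22} defines
\[
\RDAD(x;f)=\Big(\frac1m\int_0^mF_x^{-1}(q)^2\,dq\Big)^{1/2}.
\]
We call $F_x^{-1}(m)$ the \emph{trimming level}, since points at a larger weighted distance from $x$ are ignored. The object to be estimated is
\[
\Dgm_k(f)=\dgm_k(\RDAD(\,\cdot\,;f)).
\]
Theorem~5 of \cite{SSYY22} bounds the change in the RDAD function, under regularity assumptions, by a Wasserstein distance plus $\|f-\tilde f\|_\infty$ raised to a power less than one.

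\subsection{Earlier Work on Rates}

\paragraph{Persistence Diagrams.}
Minimax rates have been studied for diagrams of the support of a measure \cite{CGLM13}, and for level-set diagrams of regression functions and densities \cite{BCKL09,Hen24a,Hen24b}. For level sets of H\"older functions, the rate is the sup-norm rate $(\log N/N)^{s/(2s+D)}$. The exponents in these works do not involve $k$. We know of no published minimax bound for RDAD.

\paragraph{Nonsmooth Functionals.}
The closest statistical results concern integral functionals with a kink. Lepski, Nemirovski and Spokoiny \cite{LNS99} show that the $L^1$ norm of a signal is as hard to estimate as the signal itself, up to logarithms. Butucea, Mougeot and Tribouley \cite{BMT07} estimate the excess mass of a density at rate $(N\log N)^{-s/(2s+D)}$. We borrow from \cite{LNS99,CL11} the method of two priors with matching moments. For $k=D-1$, our lower bound amounts to realizing such a functional as a death time. The exponents for $k<D-1$ come from a further, topological constraint.

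\paragraph{Margin Conditions.}
Thresholding problems become easier when little mass lies near the threshold \cite{Pol95}. In particular, a margin condition with exponent $\alpha$ turns a sup-norm error $\eps$ into an excess risk of order $\eps^{1+\alpha}$ \cite{AT07}. In that literature the margin condition is an assumption. Here it is deduced from the Morse index, at the points that matter for the diagram.

\section{Proposed Estimator}\label{sec:estimator}

For $s>0$, let $\|f\|_{C^s}$ be the sum of the sup-norms on $Q$ of the derivatives of $f$ of order less than $s$, and of the $(s-\lceil s\rceil+1)$-H\"older seminorms on $Q$ of those of order $\lceil s\rceil-1$.

\begin{definition}[H\"older Class]
For $b\ge0$ and $L>0$, let $\F=\F(s,b,L)$ be the set of probability densities $f$ on $Q$ with $f\ge b$ on $Q$ and $\|f\|_{C^s}\le L$. We assume that it is nonempty.
\end{definition}

\begin{definition}[Weighted Discrepancy]
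For a bounded measurable $g:Q\to[0,\infty)$ and probability measures $P,\tilde P$ on $Q$, let
\[
\Delta_g(P,\tilde P)=\sup_{x\in\R^D,\ t\ge0}\big|(P-\tilde P)\{y\in Q:g(y)^{2/D}|x-y|^2\le t\}\big|.
\]
\end{definition}

Let $X_1,\dots,X_N$ be independent with density $f\in\F$. The first half of the sample gives a pilot estimate $\hat f$. Partition $Q$ into congruent cubes with side of order $(\log N/N)^{1/(2s+D)}$. On each cube, estimate by sample means the coefficients of $f$ in an orthonormal basis of the polynomials of degree less than $s$. Truncate the result to $[b,L]$. Let
\[
\eps_N=C_0(\log N/N)^{s/(2s+D)},
\]
where $C_0=C_0(D,s,L)$ is large, and let $P_N$ be the empirical measure of the second half of the sample.

\begin{definition}[Minimum-Discrepancy Estimator]
Fix a sequence that is dense in $\F$ for the sup-norm. Its members within sup-distance $2\eps_N$ of $\hat f$ are called candidates. Let $\tilde f_N$ be the first candidate whose law $\tilde P$ brings $\Delta_{\hat f}(\tilde P,P_N)$ within $1/N$ of the infimum over all candidates. If there is no candidate, take the first member of the sequence. The proposed estimator is $\Dgm_k(\tilde f_N)$.
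\end{definition}

The selection step follows the minimum-distance principle of Yatracos \cite{Yat85,DL01}. The density $\tilde f_N$ depends on neither $k$ nor $m$.

\section{Rates of Estimation}\label{sec:rates}

We give the lower bounds first, and then the stability theorem and the upper bound that it yields. We write
\[
j=D-k-1,\qquad \alpha=\frac{j}{j+2},\qquad\text{so that}\quad\gamma_k=1+\alpha.
\]

\subsection{Lower Bounds}

\subsubsection{Example}

The following informal computation explains the exponent. It is not used in the proofs.

Suppose that $f(y)=T|y|^{-D}$ on an open set. All points of this set have the same weighted distance $T^{1/D}$ from the origin. If this is the trimming level, then lowering the density at such a point makes it count in $\RDAD(0)$, while raising the density removes it. Replacing $f$ by $f-\Psi$ thus changes $\RDAD(0)^2$ by about a multiple of $\int\Psi_+$, which has a kink.

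The diagram, however, records only critical values. A $k$-dimensional class dies at a saddle with $j$ ascending directions. Suppose that mass $\mu$ lies within $\eps$ of the trimming level, spread over a width $r$ in those directions. As $x$ moves, this mass is exchanged across the trimming level, which contributes about $-\mu r^2/\eps$ to the second derivative. The directions remain ascending only if $\mu r^2\lesssim\eps$. Since also $\mu\lesssim r^j$, we get $\mu\lesssim\eps^\alpha$. The kink should therefore affect the death time by at most $\eps\mu\lesssim\eps^{\gamma_k}$.

\subsubsection{Results}

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Let $s>0$. There are $b_0,L_0,c>0$, depending only on $D,m,s$, with the following property. If $0\le b\le b_0$, $L\ge L_0$ and $N$ is large, then every estimator $\widehat{\mathcal D}$ based on $N$ independent observations satisfies
\[
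\sup_{f\in\F(s,b,L)}\Prob_f\big(W_\infty(\widehat{\mathcal D},\Dgm_k(f))\ge c\,r_N\big)\ge\frac13,
\]
where
\[
r_N=\max\Big\{N^{-1/2},\ N^{-\frac{\gamma_ks}{2s+D}}(\log N)^{-2D-3}\Big\}.
\]
If $b=0$, the supremum may be restricted to densities that are $C^\infty$ on all of $\R^D$.
\end{theorem}

The bound does not come from points near the diagonal. In the construction, the uncertain quantity is the death time of a single class whose persistence stays bounded away from zero. When $k=D-1$, this death time is $\RDAD(0;f)$. So the RDAD function itself cannot be estimated faster than $N^{-s/(2s+D)}$, up to logarithms, even at one point.

The hard densities in Theorem~\ref{thm:lower} vary with $N$. The next result produces a fixed one.

\begin{theorem}[Failure of $\sqrt N$-Consistency]\label{thm:noclt}
For every sequence of real-valued estimators $\hat R_N=\hat R_N(X_1,\dots,X_N)$, there is a compactly supported density $f\in C^\infty(\R^D)$ under which $\sqrt N\,(\hat R_N-\RDAD(0;f)^2)$ is not tight.
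\end{theorem}

Take $\hat R_N$ to be the square of the empirical RDAD function of \cite{SSYY22} at the origin. Then the conclusion of Proposition~10 of that paper fails at some smooth density, however the two tuning parameters are chosen. In the proof given there, the estimated weights are replaced by the true ones with an error $o_P(1)$, whereas an error $o_P(N^{-1/2})$ is needed.

\subsection{Stability in a Fixed Homological Dimension}

\subsubsection{Setup and Assumptions}

The weight $f^{1/D}$ is not Lipschitz in $f$ near zero. The remaining results need the following condition to control this.

\begin{description}
\item[Positivity Condition] Either $b>0$ or $\gamma_k\le1+2/D$.
\end{description}

The second alternative holds for every $k$ when $D\le3$, and for $k=D-1$ in every dimension. In these cases the density may vanish on any part of the cube.

\subsubsection{Results}

\begin{theorem}[Stability]\label{thm:stability}
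Assume the positivity condition. Let $f,\tilde f$ be densities on $Q$ with laws $P,\tilde P$, and let $g$ be a measurable function on $Q$. Suppose that all three take values in $[b,L]$, and that $\|f-g\|_\infty\le\eps$ and $\|\tilde f-g\|_\infty\le\eps$. Then
\[
W_\infty(\Dgm_k(f),\Dgm_k(\tilde f))\le C\big(\eps^{\gamma_k}+\Delta_g(P,\tilde P)\big),
\]
where $C$ depends only on $D,m,b,L$.
\end{theorem}

One may take $g=f$. No smoothness of the densities and no nondegeneracy of critical points is assumed.

\begin{theorem}[Minimax Upper Bound]\label{thm:upper}
Assume the positivity condition, and let $s>0$. For all large $N$,
\[
\sup_{f\in\F(s,b,L)}\E_f\,W_\infty(\Dgm_k(\tilde f_N),\Dgm_k(f))\le C\Big(N^{-1/2}+\Big(\frac{\log N}{N}\Big)^{\frac{\gamma_ks}{2s+D}}\Big),
\]
where $C$ depends only on $D,m,s,b,L$.
\end{theorem}

\begin{corollary}\label{cor:sharp}
Assume the positivity condition, with $b$ small enough and $L$ large enough.
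\begin{enumerate}
\item The minimax risk for $\Dgm_k$ over $\F(s,b,L)$ is $N^{-\min\{1/2,\,\gamma_ks/(2s+D)\}}$ up to logarithmic factors. It is of exact order $N^{-1/2}$ if $k<D-1$ and $s>\frac{D(D-k+1)}{2(D-k-1)}$.
\item The exponent $\gamma_k$ in Theorem~\ref{thm:stability} cannot be replaced by a larger one.
\end{enumerate}
\end{corollary}

Table~\ref{tab:rates} lists the outcome for planar and spatial data.

\begin{table}[h]
\centering
\begin{tabular}{c|l|c|c}
$D$ & features & rate for $s=1$ & rate is $N^{-1/2}$ for\\\hline
2 & components ($k=0$) & $N^{-1/3}$ & $s>3$\\
2 & loops ($k=1$) & $N^{-1/4}$ & no $s$\\
3 & components ($k=0$) & $N^{-3/10}$ & $s>3$\\
3 & loops ($k=1$) & $N^{-4/15}$ & $s>9/2$\\
3 & voids ($k=2$) & $N^{-1/5}$ & no $s$
\end{tabular}
\caption{Minimax rates from Corollary~\ref{cor:sharp}. The third column omits logarithmic factors.}
\label{tab:rates}
\end{table}

\section{Confidence Sets}\label{sec:confidence}

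Following \cite{Fasy14}, significance is assessed in \cite{SSYY22} with a bottleneck ball around the estimated diagram, whose radius is found by bootstrapping. Theorem~\ref{thm:lower} limits every procedure of this form.

Suppose that a ball with a data-dependent center and radius contains $\Dgm_k(f)$ with probability at least $0.95$ for every $f$ in the class of Theorem~\ref{thm:lower}. Since $1/3-0.05>1/4$, there is then, for each large $N$, a density in the class under which the radius is at least $c\,r_N$ with probability at least $1/4$. For loops of Lipschitz planar densities, a uniformly valid band must therefore have worst-case width at least $N^{-1/4}$, up to logarithms. Conversely, under the positivity condition, Theorem~\ref{thm:upper} and Markov's inequality give a uniformly valid ball whose radius is $r_N$ up to logarithms.

\section{Discussion}\label{sec:discussion}

Several questions are left open. Our bounds differ by a power of $\log N$ outside the parametric range, and we have not tracked the dependence of the constants on $m$. When $D\ge4$ and the positivity condition fails, Theorem~\ref{thm:lower} still holds, but we have no matching upper bound.

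The estimator $\tilde f_N$ serves to identify the rate. It uses $s$, $b$ and $L$, and we do not claim that it can be computed efficiently. The lower bounds apply to the nearest-neighbor estimator of \cite{SSYY22}, but its exact rate is not determined here. Finally, the lower bounds are worst-case statements. They do not exclude a central limit theorem for densities that are smooth enough and put little mass near the trimming level.

\section{Conclusion}\label{sec:conclusion}

Weighting the distance-to-measure by an unknown density turns the estimation of its persistence diagrams into a nonparametric problem. The difficulty comes from mass near the trimming level, and the index of a critical point limits how much such mass there can be. Over the H\"older classes of Corollary~\ref{cor:sharp}, this gives each homological dimension its own exponent until the parametric rate is reached. Voids never reach it.

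\appendix

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:prelim} collects two tools that are needed more than once. The theorems are then proven in order, and a lemma that serves a single theorem is placed after the proof of that theorem. The constants $c,C$ are positive and may change from line to line.

\subsection{Two Tools}\label{sec:prelim}

Let $f$ be a bounded density on $Q$ with law $P$. Put
\[
Y_x(y)=f(y)^{2/D}|x-y|^2,\qquad\Phi_f(x)=m\RDAD(x;f)^2.
\]
Thus $\Phi_f(x)$ is the integral over $[0,m]$ of the quantile function of $Y_x$. Call a measure $\nu$ \emph{admissible} if $0\le\nu\le P$ and $\nu$ has mass $m$. Call $t$ an \emph{$m$-quantile} of $Y_x$ if $P(Y_x<t)\le m\le P(Y_x\le t)$.

The minimum formula below is Lemma~8 of \cite{SSYY22}. The maximum formula is familiar from conditional value-at-risk \cite{RU00}.

\begin{lemma}[Duality]\label{lem:dual}
Let $P_{<t}$ be the restriction of $P$ to $\{Y_x<t\}$. For every admissible $\nu$ and every $t\in\R$,
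\begin{equation}\label{eq:gap}
\int Y_x\,d\nu=mt-\int(t-Y_x)_+\,dP+\int|Y_x-t|\,d|\nu-P_{<t}|.
\end{equation}
Moreover,
\[
\Phi_f(x)=\min_{\nu\text{ admissible}}\int Y_x\,d\nu=\max_{t\in\R}\Big\{mt-\int(t-Y_x)_+\,dP\Big\}.
\]
The maximum is attained at any $m$-quantile $t$. The minimum is attained by $P_{<t}$ plus a multiple of the restriction of $P$ to $\{Y_x=t\}$.
\end{lemma}

\begin{proof}
The signed measure $\nu-P_{<t}$ is nonpositive on $\{Y_x<t\}$ and nonnegative elsewhere. Integrating $Y_x-t$ against it gives \eqref{eq:gap}. For the stated $t$ and $\nu$, the last term of \eqref{eq:gap} vanishes and the left side equals $\Phi_f(x)$.
\end{proof}

The second tool supplies the perturbations. Write $y=(y',z)\in\R^{k+1}\times\R^j$, with $|z|=0$ if $j=0$. Given $s$ and $N$, let
\begin{equation}\label{eq:scales}
K=\lceil\log N\rceil,\quad h=N^{-\frac1{2s+D}},\quad\eps=\frac{h^s}{K},\quad r=\Big(\frac{\eps}{K^{j+3}}\Big)^{\frac1{j+2}},\quad e_N=\frac{\eps r^j}{K^{j+2}}.
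\end{equation}
Let $\kappa=\eps/r^2=r^jK^{j+3}$ if $j\ge1$, and $\kappa=0$ if $j=0$. Both $r$ and $\kappa$ tend to zero. Define
\[
J(\Psi)=\int(\Psi(y)-\kappa|z|^2)_+\,dy.
\]

\begin{lemma}[Indistinguishable Perturbations]\label{lem:bumps}
Let $U\subset Q$ be an axis-parallel cube with center in $\R^{k+1}\times\{0\}$, disjoint from $-U$. For large $N$, there are random even smooth functions $\Psi^0,\Psi^1$, supported in $U\cup-U$, with $\int\Psi^i=0$, $|\Psi^i|\le\eps$ and $\|\Psi^i\|_{C^s}\le C/K$, such that the following hold.
\begin{enumerate}
\item[(a)] $\E J(\Psi^0)-\E J(\Psi^1)\ge c\,e_N$.
\item[(b)] For measurable $H$ with $|H|\le1$, the variance of $\int_{\{\Psi^i>\kappa|z|^2\}}H(y,\Psi^i(y))\,dy$ is at most $Chr^{2j}$. In particular, $\Var J(\Psi^i)\le Ch\eps^2r^{2j}=o(e_N^2)$.
\item[(c)] Let $f_*$ be a density, possibly depending on $N$, that exceeds a fixed positive constant on $U\cup-U$. Draw $\Psi^i$, and then $N$ independent points from $f_*-\Psi^i$. The total variation distance between the laws of the sample for $i=0$ and $i=1$ tends to zero.
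\end{enumerate}
The constants depend only on $D,s,U$.
\end{lemma}

\begin{proof}
\emph{The priors.} Let $p=1+j/2$. Choose a nonzero $\psi\in C_c^\infty((0,1)^D)$ with $|\psi|\le1$ and $\int\psi=0$, and put $I_\pm=\int(\pm\psi)_+^p$. If $j\ge1$, we also require $I_+\ne I_-$. This holds for a small bump minus a disjoint, narrower copy with the same integral. Let
\[
\varphi(\theta)=\int(\theta\psi)_+^p=I_+\theta_+^p+I_-(-\theta)_+^p.
\]
Whether $j=0$ or $j\ge1$, the function $\theta_+^p$ is a linear combination of $\varphi(\theta)$, $\varphi(-\theta)$ and $\theta$.

Suppose that a polynomial $R$ of degree at most $K$ is within $E$ of $\theta_+^p$ on $[-1,1]$. Then $|R|\le E$ on $[-1,0]$. The extremal growth property of Chebyshev polynomials gives
\[
|R(K^{-2})|\le E\cosh\big(K\operatorname{arcosh}(1+2K^{-2})\big)\le E\cosh2\le4E,
\]
so $K^{-2p}\le5E$. Hence $\varphi$ is at uniform distance at least $cK^{-j-2}$ from the polynomials of degree at most $K$. By the Hahn--Banach theorem, some signed measure of norm one annihilates these polynomials and integrates $\varphi$ to that distance. Doubling its positive and negative parts gives probability measures $\mu^0,\mu^1$ on $[-1,1]$ with equal moments up to order $K$ and
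\begin{equation}\label{eq:momentgap}
\int\varphi\,d(\mu^0-\mu^1)\ge cK^{-j-2}.
\end{equation}

For a shift $\zeta\in[0,h]^j$, consider the cubes $y_l+[0,h]^D$, with $y_l\in h\mathbb Z^D+(0,\zeta)$, that lie in $U$. Call the union of such a cube and its negative a \emph{cell}. Put
\[
\psi_l(y)=\eps\,\psi\Big(\frac{y-y_l}h\Big)+\eps\,\psi\Big(\frac{-y-y_l}h\Big),\qquad\Psi^i=\sum_l\theta_l\psi_l,
\]
where the $\theta_l$ are independent with law $\mu^i$. The supports are disjoint, so $|\Psi^i|\le\eps$ and $\|\Psi^i\|_{C^s}\le C\eps h^{-s}=C/K$.

\emph{Proof of (a).} The integrand of $J(\Psi^i)$ vanishes for $|z|>r$. Let $U'$ be the projection of the union of the cubes to $\R^{k+1}$. For large $N$, it does not depend on $\zeta$, its volume is at least $c$, and the cubes cover $U'\times\{|z|\le r\}$. If $\zeta$ is uniform, then so is $(z-\zeta)/h$ modulo $\mathbb Z^j$, for each fixed $z$. Also,
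\[
\int_{\R^j}(\eps u-\kappa|z|^2)_+\,dz=c_j\,\eps r^ju_+^p
\]
for $u\in\R$ and a constant $c_j>0$. The average of $\E J(\Psi^i)$ over $\zeta$ is therefore $2|U'|c_j\eps r^j\int\varphi\,d\mu^i$. By \eqref{eq:momentgap}, (a) holds for some $\zeta$, which we fix.

\emph{Proof of (b).} The integral is a sum of independent terms, one for each cell. Each term is bounded by the volume of the part of its cell in $\{|z|\le r\}$. These volumes are at most $Chr^j$ and sum to at most $Cr^j$.

\emph{Proof of (c).} Label each observation by the cell containing it, if any. Since $\int\psi_l=0$, cell $l$ has a probability $p_l$ that does not depend on the $\theta$'s. So the labels have the same law in both experiments. Given the labels, the groups of observations in different cells are independent, and the unlabeled observations have a fixed law.

Suppose that cell $l$ contains $n$ observations $\xi_1,\dots,\xi_n$. Relative to sampling from $f_*$ conditioned on the cell, their likelihood ratio given $\theta_l$ is
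\[
\prod_{a=1}^n\Big(1-\theta_l\frac{\psi_l(\xi_a)}{f_*(\xi_a)}\Big)=\sum_{d=0}^n(-\theta_l)^dS_d,
\]
where $S_d$ is the $d$th elementary symmetric polynomial in the variables $\psi_l(\xi_a)/f_*(\xi_a)$. Under the reference law these variables are independent and centered, with variance $v_l=p_l^{-1}\int\psi_l^2/f_*$. So the $S_d$ are orthogonal, with squared norms $\binom ndv_l^d$. As the moments of $\mu^0$ and $\mu^1$ agree up to order $K$, the two averaged likelihood ratios have squared $L^2$ distance at most $4\sum_{d>K}\binom ndv_l^d$.

Now $n$ is binomial, so $\E\binom nd\le(Np_l)^d/d!$. Also $Np_lv_l\le CN\eps^2h^D=C/K^2\le1$ for large $N$. The expected total variation distance for one cell is thus at most $C/\sqrt{K!}$. There are at most $CN$ cells, and $N/\sqrt{K!}\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first build densities whose diagrams have one prominent finite point, with a computable death time. Three parameters $\eta$, $1/T$ and $\delta$ are taken sufficiently small, in this order. In the construction and in Lemmas~\ref{lem:death} and~\ref{lem:transverse}, the constants $c,C$ and those in $O(\eta)$ depend only on $D$ and $m$. The constants $c',C'$ may also depend on $\eta$, $T$ and the auxiliary functions, but not on $\delta$.

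\paragraph{The Tube.}
Let $S$ be the unit sphere of $\R^{k+1}\times\{0\}$, and let $\Lambda(dy)=T|y|^{-D}dy$. Define
\[
\sigma(y)=\Lambda\{\xi:\dist(\xi,S)\le\dist(y,S)\}\quad\text{if }\dist(y,S)<1/2,
\]
and $\sigma(y)=\infty$ otherwise. This function is smooth where $0<\dist(y,S)<1/2$. Take $T$ so large that $4DT^{-2/D}\le\eta$ and that the \emph{tube} $\{\sigma\le1\}$ has radius at most $\eta/2$ and volume at most $\eta$. On the tube, $\Lambda$ is a probability measure under which $\sigma$ is uniform on $[0,1]$. By symmetry, the direction $\hat y=(y'/|y'|,0)$ is uniform on $S$ and independent of $\sigma$.

\paragraph{The Base Density.}
Choose numbers $\sigma_1$, $\sigma_0\in(0,\sigma_1/2)$ and $\sigma_2=\sigma_1+m/2$, and a smooth $\phi:[0,\infty]\to[0,1+\eta]$, such that
\begin{itemize}
\item $\phi=1$ on $[0,\sigma_0]$, $\phi\ge1$ on $[0,\sigma_1]$, and $\int_0^{\sigma_1}\phi=1-m$;
\item $\phi(u)=1-\eta(u-\sigma_1)$ on $[\sigma_1/2,\sigma_2]$;
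\item $\phi$ is nonincreasing beyond $\sigma_2$ and vanishes beyond $\sigma_2+\eta$.
\end{itemize}
For instance, on $[0,\sigma_2]$ take $\phi(u)=1+\eta(\sigma_1-u)\chi_0(u/\sigma_1)$, where the smooth step $\chi_0$ is $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$. The intermediate value theorem then gives $\sigma_1=1-m+O(\eta)$. We name three regions of $Q$:
\[
\text{the plateau }\mathcal P=\{\sigma\le\sigma_0\},\qquad\text{the core }\mathcal C=\{\sigma\le\sigma_1/2\},\qquad A=\{\sigma>\sigma_1\}.
\]
Let $g_{\rm out}\le1$ be an even smooth density on $Q$ that vanishes on $\{\sigma\le\sigma_2\}$. Put
\[
f_0=T|y|^{-D}\phi(\sigma)+m_0\,g_{\rm out},\qquad m_0=m-\int_{\sigma_1}^\infty\phi=\frac m2+O(\eta),
\]
where the first term is zero off the tube. This is an even smooth density on $Q$, and it gives $A$ mass $m$.

Either of two choices of $g_{\rm out}$ may be made. If it is positive on the rest of $Q$, then $\min_Qf_0>0$. If it vanishes near $\partial Q$, then $f_0\in C^\infty(\R^D)$. The argument is the same for both.

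\paragraph{The Perturbed Densities.}
Let $\chi:Q\to[0,1]$ be even and smooth, equal to $1$ on $\mathcal C$, and supported in $\{\sigma<3\sigma_1/4\}$. Let $g_{\rm in}$ be an even smooth density supported in $\{\sigma_1/2<\sigma<3\sigma_1/4\}$. Consider
\begin{equation}\label{eq:family}
f=f_0+a(g_{\rm in}-g_{\rm out})+\kappa\Big(|z|^2\chi-g_{\rm in}\int|z|^2\chi\Big)-\Psi,
\end{equation}
where $0\le a,\kappa,\eps\le\delta$, and $\Psi$ is even, smooth and supported in $\mathcal P$, with $\int\Psi=0$ and $|\Psi|\le\eps$. For now $\kappa$ and $\eps$ are free parameters. For small $\delta$, the function $f$ is an even density with $f\ge f_0/2$. Let $P$ be its law, and put
\[
\omega=(f/T)^{2/D},\qquad v=\omega|y|^2,\qquad\Phi=T^{-2/D}\Phi_f,\qquad G(f)=\int(1-v)_+\,dP.
\]
Lemma~\ref{lem:dual} applies to $\Phi$ with $\omega|x-y|^2$ in place of $Y_x$, and at $x=0$ this function is $v$. The following facts are read off from the construction.
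\begin{enumerate}
\item[(F1)] On $\{3\sigma_1/4\le\sigma\le\sigma_2\}$, we have $dP=\phi(\sigma)\,d\Lambda$ and $v=(1-\eta(\sigma-\sigma_1))^{2/D}$. Also $v\ge1+c\eta$ on $\{\sigma_1/2<\sigma<3\sigma_1/4\}$, and $v\le1-c\eta$ on $\{\sigma>\sigma_2\}$.
\item[(F2)] On $\mathcal C$, we have $f-T|y|^{-D}\ge\kappa|z|^2-\Psi$, with equality on $\mathcal P$. Hence $\{v<1\}=A\cup\{\Psi>\kappa|z|^2\}$, and $v\ge1-C'\eps$ off $A$.
\item[(F3)] $P(A)=m-a$ and $P(\mathcal P)\ge\sigma_0\ge2\delta$.
\item[(F4)] On $\{\sigma\le\sigma_2\}$, we have $\omega=1+O(\eta)$, and $P$ is within $O(\eta)$ of $\Lambda$ in total variation. The set $\{\sigma\ge\sigma_2+\eta\}$ has mass $m/2+O(\eta)$, and $\omega\le\eta/(4D)$ on it. Everywhere on $Q$, $\omega\le2$ and $\omega|z|\le\eta$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\eta,T,\delta$. In this proof, constants may depend on them and on $s$. Lemmas~\ref{lem:death} and~\ref{lem:transverse} below attach to each density \eqref{eq:family} a death time $\death(f)$ such that
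\begin{gather}
W_\infty(\Dgm_k(f),\Dgm_k(\tilde f))\ge c\,|\death(f)-\death(\tilde f)|,\label{eq:readoff}\\
m-G(f)-C(\eps/\kappa)^{j+1}\le\death(f)\le\Phi(0).\label{eq:sandwich}
\end{gather}
If $j\ge1$, the lower bound in \eqref{eq:sandwich} requires $\kappa>0$ and $a\le\delta\kappa$. If $j=0$, it always holds and the error term is absent.

\emph{The nonparametric term.} Choose a cube $U\subset\mathcal P$ centered at a point of $S$, so small that $\Lambda(U\cup-U)\le\delta$. Take $\eps,r,\kappa,\Psi^0,\Psi^1$ from \eqref{eq:scales} and Lemma~\ref{lem:bumps}. Define
\[
M(\Psi)=\int_{\{\Psi>\kappa|z|^2\}}\big(T|y|^{-D}+\kappa|z|^2-\Psi\big)\,dy,\qquad a=\E M(\Psi^0).
\]
The same $a$ is used for both priors. Since $M(\Psi^i)\le\Lambda((U\cup-U)\cap\{|z|\le r\})$, we have $a\le\min(\delta,Cr^j)$. If $j\ge1$, then $a/\kappa\le CK^{-j-3}\to0$. So \eqref{eq:sandwich} applies for large $N$, and its error term is $Cr^{2j+2}=Ce_N/K$. The resulting densities have $C^s$ norm at most a constant $L_0$. With the first choice of $g_{\rm out}$, they are at least $b_0=\min_Qf_0/2$.

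We next bound $\Phi(0)$ from above. By (F2) and (F3), $P(v<1-C\eps)\le P(A)\le m$. For a large constant $C_1$, the set $\mathcal P\cap\{|z|\le C_1r\}$ has mass at least $a$. This follows from $a\le Cr^j$ if $j\ge1$, and from (F3) if $j=0$. On this set $v\le1+C\eps$, so $P(v\le1+C\eps)\ge m$. Thus $v$ has an $m$-quantile $t$ with $|t-1|\le C\eps$. Now
\[
(t-v)_+\ge(1-v)_++(t-1)\mathbf 1_{\{v<1\}},\qquad P(v<1)=m-a+M(\Psi).
\]
Lemma~\ref{lem:dual} therefore gives
\begin{equation}\label{eq:phi0}
\Phi(0)\le m-G(f)+C\eps\,|M(\Psi)-a|.
\end{equation}
For $\Psi=\Psi^0$, the last term is $O_P(\sqrt h\,\eps r^j)=o_P(e_N)$ by Lemma~\ref{lem:bumps}(b).

Where $u=\Psi-\kappa|z|^2$ is positive, $f=T|y|^{-D}-u$, and Taylor expansion gives $(1-v)f=\frac2Du+O(u^2)$. Hence
\begin{equation}\label{eq:G}
G(f)=G_A+\frac2DJ(\Psi)+O(\eps^2r^j),
\end{equation}
where $G_A=\int_A(1-v)\,dP$ does not depend on $\Psi$. Combining \eqref{eq:sandwich}, \eqref{eq:phi0}, \eqref{eq:G} and Lemma~\ref{lem:bumps}(b), we obtain
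\begin{align*}
\death(f)&\le m-G_A-\tfrac2D\E J(\Psi^0)+o_P(e_N)&&\text{for }\Psi=\Psi^0,\\
\death(f)&\ge m-G_A-\tfrac2D\E J(\Psi^1)-o_P(e_N)&&\text{for }\Psi=\Psi^1.
\end{align*}
By Lemma~\ref{lem:bumps}(a) and \eqref{eq:readoff}, the two priors give probability $1-o(1)$ to two sets of densities whose diagrams are at least $ce_N$ apart. An estimator with error less than $ce_N/2$ identifies the correct set. By Lemma~\ref{lem:bumps}(c), the two error probabilities of any test sum to at least $1-o(1)$. So, under some density in the class, the error is at least $ce_N/2$ with probability at least $1/2-o(1)$. Finally,
\[
e_N=h^{s\gamma_k}K^{-\gamma_k-(j+3)\alpha-j-2}\ge h^{s\gamma_k}K^{-2D-3},
\]
because $\gamma_k\le2$, $(j+3)\alpha\le j+1$ and $j\le D-1$.

\emph{The parametric term.} Let $f_1$ be the density \eqref{eq:family} with $\Psi=0$, $\eps=0$, $\kappa=c_1N^{-1/2}$ and $a=\delta\kappa$. Then $\death(f_1)\ge m-G(f_1)$ by \eqref{eq:sandwich}. For $f_0$, the number $1$ is an $m$-quantile of $v$, so $\death(f_0)\le m-G(f_0)$.

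For both densities $\{v<1\}=A$, and $f_0-f_1=ag_{\rm out}$ on $A$. The derivative of $(1-v)f$ with respect to $f$ is $1-(1+2/D)v$. Here $v\le\eta$ off the tube and $v\le1$ on $A$, and the tube has $g_{\rm out}$-mass at most $\eta$. Hence
\[
\death(f_1)-\death(f_0)\ge G(f_0)-G(f_1)\ge a/2.
\]
Since $|f_1-f_0|\le C\kappa f_0$, the $\chi^2$ divergence of $f_1$ from $f_0$ is at most $Cc_1^2/N$. For small $c_1$, the two laws of the sample are within $1/3$ in total variation. The same testing argument completes the proof.
\end{proof}

\begin{lemma}[The Prominent Class]\label{lem:death}
There is $\rho=\rho(D,k,m)>0$ such that, for every density \eqref{eq:family}, $\dgm_k(\Phi)$ has exactly one finite point of persistence greater than $\rho/2$. Its death time $\death(f)$ satisfies \eqref{eq:readoff}, with a constant $c'$, and
\[
\min_{\xi\in\R^j}\Phi(0,\xi)\le\death(f)\le\Phi(0).
\]
\end{lemma}

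\begin{proof}
\emph{Step 1: the coarse shape of $\Phi$.} Let $Z$ be uniform on $S$, and let $X$ have law $P$. By (F4), uniformly in $x\in B$, the law of $\omega(X)|x-X|^2$ is within $O(\eta)$, in the $1$-Wasserstein distance, of the mixture of a point mass at $0$ and the law of $|x-Z|^2$, with weights $m/2$ and $1-m/2$. This distance is the $L^1$ distance between quantile functions.

Let $\beta\in(0,1]$ be the mean of the upper fraction $m/(2-m)$ of the law of the first coordinate of $Z$. Writing $x=(x',\xi)$ and integrating quantiles over $[0,m]$, we get
\begin{equation}\label{eq:coarse}
\|\Phi-\Phi_\infty\|_{L^\infty(B)}\le C\eta,
\end{equation}
where
\[
\Phi_\infty(x)=\frac m2\big(|x|^2+1-2\beta|x'|\big)=\frac m2\big(1-\beta^2+\dist(x,\beta S)^2\big).
\]
A neighborhood of $\beta S$ retracts to $\beta S$ if its radius is less than $\beta$, and it is star-shaped otherwise. So the only finite off-diagonal point of $\dgm_k(\Phi_\infty)$ is $(m/2-\rho,m/2)$, where $\rho=m\beta^2/2$.

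Take $C\eta\le\rho/100$. By \eqref{eq:supstab}, $\dgm_k(\Phi)$ has one point within $\rho/100$ of this one, and its other finite points have persistence at most $\rho/50$. Two such diagrams are within $\rho/50$ of each other, and every matching of cost less than $\rho/4$ pairs their prominent points. This gives \eqref{eq:readoff}, because $\Phi=mT^{-2/D}\RDAD^2$ and squaring is Lipschitz on bounded sets.

\emph{Step 2: linking.} Let $t_-$ be the minimum of $\Phi$ on $\{0\}\times\R^j$, and let $t_+$ be its maximum on the disk $\{(x',0):|x'|\le\beta\}$. The minimum is attained in $B$, so $t_-\ge m/2-0.01\rho$ by \eqref{eq:coarse}. The sphere $\beta S$ lies in the sublevel set at level $m/2-0.99\rho$. Consider its homology class, which for $k=0$ is the difference of its two points.

This class is nonzero at every later level below $t_-$, since it is nonzero in the complement of $\{0\}\times\R^j$. It is zero at level $t_+$, where the sphere bounds the disk. So the diagram has a point with birth time at most $m/2-0.99\rho$ and death time in $[t_-,t_+]$. This must be the prominent point. It remains to show that $t_+=\Phi(0)$.

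\emph{Step 3: the maximum on the disk.} By (F2) and (F3),
\[
P(v<1-C'\delta)\le P(A)\le m\le P(A\cup\mathcal P)\le P(v\le1+C'\delta).
\]
So $v$ has an $m$-quantile $t$ with $|t-1|\le C'\delta$. For small $\delta$, we have $t=\phi(\sigma^*)^{2/D}$ with $|\sigma^*-\sigma_1|\le\eta$. Let $\nu^*$ be the corresponding minimizer at $x=0$ from Lemma~\ref{lem:dual}. It is even, so $\int\omega y\,d\nu^*=0$.

Fix $x\ne0$ in the disk, and let $\hat x=x/|x|$. The caps $\{\pm\hat y\cdot\hat x\ge1/2\}$ have uniform measure at least $c$. By (F1) and the independence of $\sigma$ and $\hat y$, there is $\mu_0=\mu_0(D,m)>0$ with the following property. For each $\mu\le\mu_0$, there are measures $\pi_+\le P-\nu^*$ and $\pi_-\le\nu^*$ of mass $\mu$, with $\pi_\pm$ carried by
\[
\{0<\pm(\sigma^*-\sigma)\le C\mu,\ \pm\hat y\cdot\hat x\ge1/2\}.
\]
On these sets, $|v-t|\le C\eta\mu$ and $\pm\omega\,y\cdot\hat x\ge1/4$. The measure $\nu=\nu^*+\pi_+-\pi_-$ is admissible, so
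\[
\Phi(x)\le\int v\,d\nu-2x\cdot\int\omega y\,d\nu+|x|^2\int\omega\,d\nu\le\Phi(0)+C\eta\mu^2-\mu|x|+2|x|^2.
\]
If $|x|\le\mu_0/4$, the choice $\mu=4|x|$ gives $\Phi(x)\le\Phi(0)$ for small $\eta$. If $\mu_0/4\le|x|\le\beta$, then $\Phi_\infty(x)\le\Phi_\infty(0)-m\beta\mu_0/8$, and \eqref{eq:coarse} gives the same conclusion.
\end{proof}

The next lemma shows that the term $\kappa|z|^2$ in \eqref{eq:family} prevents the class from being filled much earlier through a point away from the origin.

\begin{lemma}[Transverse Directions]\label{lem:transverse}
Let $f$ be a density \eqref{eq:family}. If $j=0$, then $\Phi(0)\ge m-G(f)$. If $j\ge1$, $\kappa>0$, $a\le\delta\kappa$ and $r=\sqrt{\eps/\kappa}$, then
\[
\Phi(0,\xi)\ge m-G(f)-C'r^{2j+2}\qquad\text{for all }\xi\in\R^j.
\]
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:dual} with $t=1$. For the second, let $\nu$ be admissible, let $P_<$ be the restriction of $P$ to $\{v<1\}$, and put
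\[
\pi=|\nu-P_<|,\qquad\mathcal E=\int|v-1|\,d\pi.
\]
By \eqref{eq:gap}, $\int v\,d\nu=m-G(f)+\mathcal E$. By (F4), $\nu$ gives mass at least $m/2-O(\eta)$ to $\{\sigma\le\sigma_2\}$, so $\int\omega\,d\nu\ge m/4$. As $P_<$ is even, $\int\omega z\,dP_<=0$. Completing the square in $\xi$ gives
\begin{equation}\label{eq:square}
\int\omega\,|(0,\xi)-y|^2\,d\nu\ge m-G(f)+\mathcal E-\frac4m\Big(\int\omega|z|\,d\pi\Big)^2.
\end{equation}
Let $\pi_1,\pi_2,\pi_3$ be the restrictions of $\pi$ to $Q\setminus\mathcal C$, to $\mathcal C\cap\{|z|<2r\}$ and to $\mathcal C\cap\{|z|\ge2r\}$. Write $\|\pi_i\|$ for their masses.

By (F1), $P(\{|v-1|\le u\}\setminus\mathcal C)\le Cu/\eta$ for all $u>0$. Since $\pi_1\le P$, half of the mass of $\pi_1$ lies where $|v-1|\ge c\eta\|\pi_1\|$. So $\mathcal E\ge c\eta\|\pi_1\|^2$, and (F4) gives
\[
\int\omega|z|\,d\pi_1\le\eta\|\pi_1\|\le C\sqrt{\eta\mathcal E}.
\]
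Since $f$ is bounded, $\int\omega|z|\,d\pi_2\le C'r^{j+1}$.

On the third region, $\kappa|z|^2-\Psi\ge\frac34\kappa|z|^2$, so $v-1\ge c'\kappa|z|^2$ by (F2). In particular $\pi=\nu$ there. By (F3),
\[
\|\pi_3\|\le m-\nu(A)=a+(P-\nu)(A)\le a+\|\pi_1\|.
\]
If $\|\pi_1\|\ge a$, then $\int\omega|z|\,d\pi_3\le2\eta\|\pi_1\|\le C\sqrt{\eta\mathcal E}$. Otherwise $\|\pi_3\|\le2a$, and the Cauchy--Schwarz inequality gives
\[
\int\omega|z|\,d\pi_3\le C'\sqrt{a\mathcal E/\kappa}\le C'\sqrt{\delta\mathcal E}.
\]
The term subtracted in \eqref{eq:square} is therefore at most $(C\eta+C'\delta)\mathcal E+C'r^{2j+2}$. The order in which the parameters are chosen allows $C\eta+C'\delta\le1$. Minimizing over $\nu$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noclt}}

Use the construction above with $k=D-1$, so that $j=0$, and with $g_{\rm out}$ vanishing near $\partial Q$. Let $f^{(0)}$ be the density \eqref{eq:family} with $a=\delta$ and $\Psi=0$. Choose cubes $U_1,U_2,\dots$ in $\mathcal P$ such that the sets $\pm U_i$ are pairwise disjoint and have total $\Lambda$-mass at most $\delta$.

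Suppose that a bounded density $f$ agrees with $f^{(0)}$ off these sets. By (F2) and (F3),
\[
P(v<1)\le(m-\delta)+\delta=m,\qquad P(v\le1)\ge(m-\delta)+(\sigma_0-\delta)\ge m.
\]
So $1$ is an $m$-quantile of $v$, and
\begin{equation}\label{eq:exact}
mT^{-2/D}\RDAD(0;f)^2=m-G(f).
\end{equation}

We construct smooth densities $f^{(i)}$, integers $N_1<N_2<\cdots$ and radii $\delta_i>0$ by induction. The density $f^{(i)}$ will differ from $f^{(i-1)}$ only on $U_i\cup-U_i$, and every density $f$ on $Q$ with $\|f-f^{(i)}\|_\infty\le\delta_i$ will satisfy
\begin{equation}\label{eq:stage}
\Prob_f\big(\sqrt{N_i}\,|\hat R_{N_i}-\RDAD(0;f)^2|>i\big)>1/3.
\end{equation}

Given $f^{(i-1)}$, apply Lemma~\ref{lem:bumps} with $U=U_i$, $s=i+1$ and $f_*=f^{(i-1)}$. On $\pm U_i$ we have $f^{(i-1)}=T|y|^{-D}$, so, as in \eqref{eq:G},
\[
G(f^{(i-1)}-\Psi)=G(f^{(i-1)})+\frac2DJ(\Psi)+O(\eps^2).
\]
By \eqref{eq:exact} and parts (a) and (b) of the lemma, the values of $\RDAD(0)^2$ under the two priors are separated by $c_ie_N$ with probability tending to one. Here $c_i>0$ does not depend on $N$, and $\sqrt Ne_N\to\infty$. By part (c), for every large $N_i$ there is a realization $\Psi$ such that $f^{(i)}=f^{(i-1)}-\Psi$ satisfies \eqref{eq:stage}. Since $\|\Psi\|_{C^{i+1}}\le C_i/\log N_i$, we may also require
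\[
\|\Psi\|_{C^{i+1}}\le2^{-i}\min(1,\delta_1,\dots,\delta_{i-1}).
\]
For fixed $N_i$, the law of the sample is continuous in total variation as $f$ varies in the sup-norm. The value $\RDAD(0;f)$ is also continuous in $f$, by the maximum formula of Lemma~\ref{lem:dual}. Both inequalities in \eqref{eq:stage} are strict, so a suitable $\delta_i$ exists.

The $f^{(i)}$ converge uniformly, with all their derivatives, to a compactly supported smooth density $f$. It satisfies $\|f-f^{(i)}\|_\infty\le\delta_i$, and hence \eqref{eq:stage}, for every $i$. \qed

\subsection{Proof of Theorem~\ref{thm:stability}}

In this subsection $\eps$ is the number in the statement of the theorem, and constants depend only on $D,m,b,L$. For any $x$ and any $t,r>0$, splitting $Q$ according to whether $|x-y|\le r$ gives
\[
P(Y_x\le t)\le\int_Q\min\big(L,t^{D/2}|x-y|^{-D}\big)\,dy\le Cr^D+Ct^{D/2}r^{-D}.
\]
So there is $t_0=t_0(D,m,L)>0$ such that
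\begin{equation}\label{eq:t0}
P(Y_x\le2t_0)\le m/2\qquad\text{for all }x\text{ and all densities }f\le L\text{ on }Q.
\end{equation}
In particular $\Phi_f\ge mt_0$. The square root is Lipschitz on this range, so it suffices to compare $\dgm_k(\Phi_f)$ with $\dgm_k(\Phi_{\tilde f})$. Their distance is bounded by \eqref{eq:supstab}, so we may assume that $\eps$ is positive and small.

\paragraph{Smoothing.}
Let $\ell(u)=\log(1+e^u)$. Then $0<\ell'<1$, and
\[
0\le\ell(u)-u_+\le1,\qquad\tfrac14e^{-|u|}\le\ell''(u)\le e^{-|u|},\qquad0\le\ell(u)-u\ell'(u)\le(1+|u|)e^{-|u|}.
\]
For $\lambda>0$, define
\[
\Phi_{f,\lambda}(x)=\max_{t\in\R}\Big\{mt-\lambda\int\ell\Big(\frac{t-Y_x}\lambda\Big)\,dP\Big\}.
\]
By Lemma~\ref{lem:dual}, $|\Phi_{f,\lambda}-\Phi_f|\le\lambda$. From now on, $t$ denotes the maximizer and $u=(t-Y_x)/\lambda$. The maximizer is the unique solution of $\int\ell'(u)\,dP=m$, so it is smooth in $(x,\lambda)$ by the implicit function theorem. Differentiating this equation in $x$ gives $\int\ell''(u)(\nabla Y_x-\nabla t)\,dP=0$. Therefore
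\begin{align}
\partial_\lambda\Phi_{f,\lambda}&=-\int(\ell(u)-u\ell'(u))\,dP,\label{eq:dlambda}\\
\nabla\Phi_{f,\lambda}&=2\int\ell'(u)f^{2/D}(x-y)\,dP,\label{eq:grad}\\
\nabla^2\Phi_{f,\lambda}&=2\Big(\int\ell'(u)f^{2/D}\,dP\Big)I-\frac1\lambda\int\ell''(u)(\nabla Y_x-\nabla t)^{\otimes2}\,dP.\label{eq:hess}
\end{align}
The measure $\ell'(u)\,dP$ has mass $m$, and at most half of it lies where $f<m/(2\cdot4^D)$. By \eqref{eq:grad}, the radial derivative of $\Phi_{f,\lambda}$ is thus at least a positive constant off the interior of $B$.

Call a critical point \emph{relevant} if its Hessian has at most $k+1$ negative eigenvalues. Lemma~\ref{lem:index} below shows that, along a smooth path of functions, the dimension-$k$ diagram moves no faster than the function values at relevant critical points. Lemma~\ref{lem:margin} below shows that, at a relevant critical point of $\Phi_{f,\lambda}$ with $\lambda$ small,
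\begin{equation}\label{eq:margin}
t\ge t_0\qquad\text{and}\qquad\int(1+|u|)e^{-|u|}\,dP\le C\lambda^\alpha.
\end{equation}

\paragraph{Varying the Smoothing.}
By \eqref{eq:dlambda} and \eqref{eq:margin}, $|\partial_\lambda\Phi_{f,\lambda}|\le C\eps^\alpha$ at relevant critical points for $0<\lambda<\eps$. Applying Lemma~\ref{lem:index} on this interval, and \eqref{eq:supstab} at its ends, gives
\begin{equation}\label{eq:leg1}
W_\infty(\dgm_k(\Phi_f),\dgm_k(\Phi_{f,\eps}))\le C\eps^{1+\alpha}.
\end{equation}
The same holds for $\tilde f$.

\paragraph{Varying the Density.}
Let $f_\tau=(1-\tau)f+\tau\tilde f$. Since $|\tilde f-f|\le f_\tau/\min(\tau,1-\tau)$, every $\tau$-derivative of $f_\tau^{2/D}$ is uniformly bounded on compact subintervals of $(0,1)$. So $\Phi_{f_\tau,\eps}(x)$ is smooth in $(\tau,x)\in(0,1)\times\R^D$. It is continuous on $[0,1]\times B$, because the maximizer stays bounded there.

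Fix $\tau\in(0,1)$ and a relevant critical point $x$ of $\Phi_{f_\tau,\eps}$, with its $t$ and $u$. Put $Y^\tau=f_\tau^{2/D}|x-y|^2$ and $Y^g=g^{2/D}|x-y|^2$. Both take values in a fixed interval $[0,C_2]$. Differentiation gives
\[
\partial_\tau\Phi_{f_\tau,\eps}(x)=-\int_Q(\tilde f-f)\,\Gamma(Y^\tau)\,dy,\qquad\Gamma(Y)=\eps\,\ell\Big(\frac{t-Y}\eps\Big)-\frac2DY\ell'\Big(\frac{t-Y}\eps\Big).
\]
On $[0,C_2]$ we have
\begin{equation}\label{eq:Gamma}
|\Gamma'(Y)|\le C\big(1+\eps^{-1}e^{-|t-Y|/\eps}\big),
\end{equation}
so $\int_0^{C_2}|\Gamma'|\le C$. As $P$ and $\tilde P$ have the same mass,
\[
\Big|\int_Q(\tilde f-f)\,\Gamma(Y^g)\,dy\Big|=\Big|\int_0^{C_2}\Gamma'(Y)\,(\tilde P-P)(Y^g\le Y)\,dY\Big|\le C\Delta_g(P,\tilde P).
\]

It remains to compare $\Gamma(Y^\tau)$ with $\Gamma(Y^g)$. Choose $b_1>0$ such that $(2b_1)^{2/D}|x-y|^2\le t_0/2$ on $B\times Q$, and assume $\eps\le b_1/2$. Recall that $|f_\tau-g|\le\eps$.
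\begin{itemize}
\item Where $f_\tau\ge b_1$, we have $|Y^\tau-Y^g|\le C\eps$. Then \eqref{eq:Gamma} gives $|\Gamma(Y^\tau)-\Gamma(Y^g)|\le C(\eps+e^{-|u|}f_\tau)$.
\item Where $f_\tau<b_1$, both arguments are at most $t_0/2\le t-t_0/2$, so $|\Gamma'|\le C$ between them. They differ by at most $C\eps^{2/D}$, and by at most $C\eps$ if $b>0$. By the positivity condition, $|\Gamma(Y^\tau)-\Gamma(Y^g)|\le C\eps^\alpha$.
\end{itemize}
By \eqref{eq:margin} for the density $f_\tau$, it follows that $\int_Q|\Gamma(Y^\tau)-\Gamma(Y^g)|\,dy\le C\eps^\alpha$. Since $|\tilde f-f|\le2\eps$, we conclude that
\[
|\partial_\tau\Phi_{f_\tau,\eps}(x)|\le C\big(\eps^{1+\alpha}+\Delta_g(P,\tilde P)\big).
\]
By Lemma~\ref{lem:index}, the same quantity bounds the distance between $\dgm_k(\Phi_{f,\eps})$ and $\dgm_k(\Phi_{\tilde f,\eps})$. Together with \eqref{eq:leg1}, this proves the theorem. \qed

\medskip
The idea of following a diagram along a path of functions comes from the vineyards of \cite{CEM06}. We need a version that keeps track of the index.

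\begin{lemma}[Speed of a Diagram]\label{lem:index}
Let $F_\tau(x)$ be smooth in $(\tau,x)\in\mathcal I\times\R^D$, where $\mathcal I$ is an open interval. Suppose that its radial derivative is at least a positive constant off the interior of $B$, and that $|\partial_\tau F_\tau(x)|\le V$ at every relevant critical point $x$ of every $F_\tau$. Then
\[
W_\infty(\dgm_k(F_{\tau_0}),\dgm_k(F_{\tau_1}))\le V(\tau_1-\tau_0)\qquad\text{for all }\tau_0<\tau_1\text{ in }\mathcal I.
\]
\end{lemma}

\begin{proof}
Fix $V'>V$, and let $F^q_\tau(x)=F_\tau(x)-q\cdot x$. For small $q$, its sublevel sets are compact and its critical points lie in $B$. Having at most $k+1$ negative eigenvalues is a closed condition. By compactness of $[\tau_0,\tau_1]\times B$, for small $q$ we have $|\partial_\tau F^q_\tau|\le V'$ at all relevant critical points with $\tau\in[\tau_0,\tau_1]$.

For each $\tau$, Sard's theorem shows that almost every $q$ is a regular value of $\nabla F_\tau$. By Fubini's theorem, there are arbitrarily small $q$ such that $F_\tau^q$ has only nondegenerate critical points for almost every $\tau$. Fix such a $q$, and such a $\tau\in(\tau_0,\tau_1)$.

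For $\tau'$ near $\tau$, the critical points of $F^q_{\tau'}$ form finitely many smooth curves, each nondegenerate and of constant index. Along a curve of index at most $k+1$, the critical value has derivative $\partial_\tau F^q$, so it is $V'$-Lipschitz. Let $\Sigma$ be the finite set of these values at time $\tau$. It contains the finite coordinates of $\dgm_k(F^q_\tau)$, and every finite coordinate of $\dgm_k(F^q_{\tau'})$ is within $V'|\tau'-\tau|$ of it.

By \eqref{eq:supstab}, the cost of an optimal matching of these two diagrams tends to zero as $\tau'\to\tau$, so it is eventually much smaller than the gaps in $\Sigma$. Matched coordinates then have the same nearest element of $\Sigma$, and so do the two coordinates of a point matched to the diagonal. The cost is therefore at most $V'|\tau'-\tau|$.

The function $\tau\mapsto W_\infty(\dgm_k(F^q_{\tau_0}),\dgm_k(F^q_\tau))$ is Lipschitz on $[\tau_0,\tau_1]$ by \eqref{eq:supstab}. We have shown that its derivative is at most $V'$ almost everywhere. Integrate, then let $q\to0$ and $V'\to V$.
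\end{proof}

\begin{lemma}[The Index Forces a Margin]\label{lem:margin}
Let $f\le L$ be a density on $Q$, let $\lambda$ be small in terms of $D,m,L$, and let $x\in B$. If $\nabla^2\Phi_{f,\lambda}(x)$ has at most $k+1$ negative eigenvalues, then \eqref{eq:margin} holds.
\end{lemma}

\begin{proof}
By \eqref{eq:t0}, $m=\int\ell'(u)\,dP\le m/2+\ell'((t-2t_0)/\lambda)$. Hence $t\ge2t_0-C\lambda\ge t_0$. The second claim is trivial if $j=0$, so let $j\ge1$.

The Hessian is positive semidefinite on a subspace of dimension $j$. Let $\Pi$ be the orthogonal projection onto it. Taking the trace of \eqref{eq:hess} over this subspace gives
\begin{equation}\label{eq:trace}
\int e^{-|u|}\,|\Pi(\nabla Y_x-\nabla t)|^2\,dP\le C\lambda.
\end{equation}
For an integer $i\ge1$, let $E_i=\{y\in Q:|u|\le i\}$ and $r=(e^i\lambda)^{1/(j+2)}$. We claim that $P(E_i)\le Cr^j$. We may assume $r\le\min(1,t_0/2)$, since otherwise the claim is trivial.

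By \eqref{eq:trace}, the part of $E_i$ where $|\Pi(\nabla Y_x-\nabla t)|>r$ has mass at most $Ce^i\lambda/r^2=Cr^j$.

On $E_i$ we have $|Y_x-t|\le i\lambda\le r$. So $Y_x\ge t_0/2$, and hence $c\le|x-y|\le C$. Let $\iota(y)=(x-y)/|x-y|^2$. Then $\nabla Y_x=2Y_x\,\iota(y)$, which is within $Cr$ of $2t\,\iota(y)$. On the remaining part of $E_i$, therefore,
\[
\Big|\Pi\Big(\iota(y)-\frac{\nabla t}{2t}\Big)\Big|\le Cr\qquad\text{and}\qquad|\iota(y)|\le C.
\]
The image of this part under $\iota$ thus has volume at most $Cr^j$. The inverse of $\iota$ has Jacobian $|x-y|^{2D}\le C$ there, and $f\le L$. This proves the claim.

Finally, $r^j=(e^i\lambda)^\alpha$ and $\alpha<1$, so
\[
\int(1+|u|)e^{-|u|}\,dP\le C\sum_{i\ge1}(1+i)e^{-i}(e^i\lambda)^\alpha\le C\lambda^\alpha.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Its Corollary}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
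We begin with the standard bound for the pilot. Let $h$ be the side of its cubes. By Taylor's theorem, the piecewise polynomial projection of $f$ is within $Ch^s$ of $f$. Each basis function is bounded by $Ch^{-D/2}$ and has second moment at most $L$ under $f$. By Bernstein's inequality and a union bound, with probability at least $1-1/N$ all coefficients are estimated to within $C\sqrt{\log N/N}$. Truncation does not increase the error. On this event,
\[
\|\hat f-f\|_\infty\le Ch^s+C\sqrt{\log N/(Nh^D)}\le\eps_N.
\]
The density $f$ is then a uniform limit of candidates. Hence the law $\tilde P$ of $\tilde f_N$ satisfies
\[
\Delta_{\hat f}(P,\tilde P)\le2\Delta_{\hat f}(P,P_N)+1/N.
\]
Theorem~\ref{thm:stability}, with $g=\hat f$ and $\eps=2\eps_N$, bounds the loss on this event by
\[
C\big(\eps_N^{\gamma_k}+\Delta_{\hat f}(P,P_N)+1/N\big).
\]
Off the event, the loss is at most a constant by \eqref{eq:supstab}.

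Now condition on the first half of the sample. As observed in \cite{SSYY22} for the true weights, the sets defining $\Delta_{\hat f}$ have the form $\{H\le0\}$ with $H$ in a finite-dimensional space. Here it is spanned by $1$, $\hat f^{2/D}$, $\hat f^{2/D}|y|^2$ and the coordinates of $\hat f^{2/D}y$. These sets thus have Vapnik--Chervonenkis dimension at most $D+3$. The supremum may be restricted to rational $(x,t)$, so it is measurable. For a class of dimension $d$ and $n$ observations, the expected uniform deviation of the empirical measure is at most a universal constant times $\sqrt{d/n}$ \cite[Chapters~3 and~4]{DL01}. Hence $\E\Delta_{\hat f}(P,P_N)\le CN^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The first part combines Theorems~\ref{thm:lower} and~\ref{thm:upper}. The threshold arises because $\gamma_ks/(2s+D)>1/2$ exactly when $2s\alpha>D$.

For the second part, take $s=1$, so that $\gamma_k/(2+D)<1/2$. If Theorem~\ref{thm:stability} held with an exponent $\gamma>\gamma_k$, the preceding proof would give a risk of order $N^{-1/2}+(\log N/N)^{\gamma/(2+D)}=o(r_N)$. This contradicts Theorem~\ref{thm:lower}.
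\end{proof}

\end{document}
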